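\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\var}{\mathtt{var}}
\newcommand{\CNF}{\ensuremath{\mathtt{CNF}}}
\newcommand{\DNNF}{\ensuremath{\mathtt{DNNF}}}
\newcommand{\dDNNF}{\ensuremath{\mathtt{d\text{-}DNNF}}}
\newcommand{\decDNNF}{\ensuremath{\mathtt{dec\text{-}DNNF}}}
\newcommand{\FBDD}{\ensuremath{\mathtt{FBDD}}}
\newcommand{\OBDD}{\ensuremath{\mathtt{OBDD}}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\E}{\mathbb{E}}

\title{The Price of the Dual-Rail Encoding for Sparse CNF Classifiers\\ with Small Unstructured DNNF Circuits}
\author{Claude}
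\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Compiling a boolean classifier does not in general make its decisions easy to explain: shortest and preferred abductive explanations are hard to compute even from an ordered decision diagram. Ledaguenel, Capelli and Lagniez proposed to compile the dual-rail encoding of the classifier instead, and measured the extra cost experimentally. We bound this cost for \emph{sparse} \CNF{} classifiers, a class that includes all formulas with bounded clause length and a bounded number of occurrences per variable. Suppose that such a formula has $n$ variables and a \DNNF{} of size $s\geq n$, with no assumption of structure or determinism. We prove that the abductive explanations of any positive decision are described by a formula of tree-width $O(\log s)$. They can therefore be optimized, counted and enumerated in time polynomial in $s$ per answer, even if the circuit is not given. We then construct a \DNNF{} of size $s^{O(\log n)}$, not deterministic in general, for the whole dual-rail encoding. This bound is optimal up to the constant in the exponent, already for formulas with a free binary decision diagram of size $s$. Sparsity cannot be dropped: one variable with many occurrences can make both costs exponential.
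\end{abstract}

\section{Introduction}
A user who receives a decision from a classifier may ask which features were enough to produce it. Formal eXplainable AI (XAI) answers with an abductive explanation, a part of the input that forces the decision whatever the other features are. A decision usually has many explanations, so one wants the shortest one, the one that best fits the user's preferences, or statistics on all of them. These queries are hard, and knowledge compilation \cite{DM02} offers a way to pay for the hardness once. The classifier is translated offline into a circuit, and the queries are then answered on that circuit.

Ledaguenel, Capelli and Lagniez \cite{LCL26} show that compiling the classifier $f$ is not enough, since these queries stay hard on Ordered Binary Decision Diagrams (\OBDD). They compile instead the dual-rail encoding $f^\pm$, whose models are the implicants of $f$. The value of this approach depends on how much harder $f^\pm$ is to compile than $f$. In their experiments, the compiler \texttt{d4} \cite{LM17} handles $1355$ formulas and $1237$ dual-rail encodings. Their theoretical guarantee is that the encoding roughly doubles the tree-width of a \CNF. This says nothing about formulas that have large tree-width and still compile well. Such formulas may need \emph{unstructured} circuits, like those of \texttt{d4}, which split the variables differently in different branches.

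We answer the question for sparse formulas and for Decomposable Negation Normal Form (\DNNF), a language that contains all the usual compilation targets. Let $\Gamma$ be a \CNF{} on $n$ variables in which clause lengths and numbers of occurrences are at most $d$. (Definition \ref{def:sparse} is slightly more liberal.) Assume that $\Gamma$ has a \DNNF{} of size at most $s$, where $s\geq n$.
\begin{itemize}
\item \textbf{One decision has a polynomial cost.} The explanations of any positive decision are the models of a \CNF{} of tree-width $d^{O(1)}\log s$. Optimal explanations, exact counts and abductive Shapley values can be computed in time $s^{d^{O(1)}}$ from $\Gamma$ and the instance alone (Theorem \ref{th:local} and Corollary \ref{cor:local}).
\item \textbf{The whole encoding has a quasi-polynomial cost.} The circuit for $\Gamma$ can be turned into a \DNNF{} for $\Gamma^\pm$ of size $s^{d^{O(1)}\log n}$ (Theorem \ref{th:global}). The new circuit need not be deterministic.
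\item \textbf{These bounds have the right form.} For $d=6$, size $s^{\Omega(\log n)}$ is sometimes necessary (Theorem \ref{th:lower}). In both upper bounds, $d^{O(1)}$ cannot be replaced by $d^{o(1)}$ (Theorem \ref{th:dense}).
\end{itemize}

\paragraph{Outline.} Section \ref{sec:related} discusses earlier work and Section \ref{sec:prelim} fixes the notation. Section \ref{sec:local} treats queries on a single decision. Section \ref{sec:global} compiles the dual-rail encoding and contains our main argument, which bounds by entropy the cost of rerouting clauses through a circuit. Section \ref{sec:lower} gives the lower bounds and Section \ref{sec:conclusion} concludes.

\section{Related works}\label{sec:related}
The dual-rail encoding comes from circuit simulation \cite{Bry87}. Its compilation for XAI is due to \cite{LCL26}, which builds on hardness results of de Colnet and Marquis \cite{CM22}. The function describing the explanations of one decision is the complete reason of Darwiche and Hirth \cite{DH20}. Up to negation, the two objects also appear in circuit complexity as the hazard-free extension and the hazard derivative \cite{IKL19}. The circuits built in \cite{DH20,IKL19} are not \DNNF{} circuits and do not support optimization over explanations. Conditioning $f^\pm$ expresses every universal quantification of $f$. For structured circuits, Capelli and Mengel \cite{CM19} perform such a quantification at a cost exponential in the width.

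The closest result to Section \ref{sec:local} is that a \emph{monotone} \CNF{} of bounded arity and degree, without subsumed clauses, needs a \DNNF{} exponential in its tree-width \cite{ACMS20}; see also \cite{Raz14,BCMS14}. We use the idea behind these bounds, that a gate separating many clauses accepts few models, around an arbitrary model of a non-monotone formula. Section \ref{sec:global} uses random priorities \cite{Lub86} and randomized rounding \cite{RT87}. Its telescoping sum of entropies is in the spirit of correlation rounding \cite{RT12}. The last step of Theorem \ref{th:lower} is a standard rectangle argument, of the kind applied to homomorphisms in \cite{BV23}. We know of no earlier bound on the size of $\Gamma^\pm$ that is quasi-polynomial in the size of an unstructured circuit for a sparse $\Gamma$.

\section{Preliminaries}\label{sec:prelim}
We write $[q]=\{1,\dots,q\}$. Entropies use natural logarithms, and the constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

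\paragraph{Terms and explanations.} Terms and clauses are sets of literals on $n\geq2$ variables, and never contain two opposite literals. An instance is a term that mentions every variable. A \CNF{} $\Gamma$ is a set of clauses, and we assume that it has a model. A term $\bt$ is an \textbf{implicant} of $\Gamma$ if every instance extending it is a model. Equivalently, $\bt\cap C\neq\emptyset$ for all $C\in\Gamma$. An \textbf{abductive explanation} of a model $\bx$ is an implicant contained in $\bx$, and a \textbf{sufficient reason} is a subset-minimal one.

We use the two encodings of \cite{LCL26}. The function $\Gamma^{\bx}$ has one selector variable per variable of $\Gamma$, and accepts the selections of literals of $\bx$ that form an implicant. The \textbf{dual-rail encoding} $\Gamma^\pm$ has two variables $X^+,X^-$ per variable $X$. Their values $10$, $01$ and $00$ mean that a term contains $x$, contains $\overline{x}$, or omits $X$. The models of $\Gamma^\pm$ are the encodings of the implicants of $\Gamma$.

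\begin{definition}\label{def:sparse}
A variable is \textbf{rigid} if every implicant of $\Gamma$ mentions it. For $d\geq2$, the formula $\Gamma$ is \textbf{$d$-sparse} if each clause has at most $d$ literals and each non-rigid variable occurs in at most $d$ clauses.
\end{definition}

A variable defined by the others, such as a gate variable of a Tseitin encoding, is rigid and may occur any number of times. A $d$-sparse formula has at most $(2n+1)^d$ clauses.

\paragraph{Knowledge compilation.} A \DNNF{} is a circuit of $\land$-gates and $\lor$-gates over literals and constants in which the children of each $\land$-gate have disjoint variables. We write $\var(g)$ for the set of variables below a gate $g$. Free binary decision diagrams (\FBDD), decision circuits (\decDNNF) and deterministic circuits (\dDNNF) are increasingly general special cases. Conditioning and forgetting variables do not increase the size of a \DNNF{} \cite{Dar01,DM02}. A \CNF{} of primal tree-width $w$ can be compiled into a \decDNNF{} in time $2^{O(w)}$ times a polynomial in its length \cite{OD14}, including the time to find a decomposition of width $O(w)$ \cite{Kor21}.

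Call a \DNNF{} \textbf{normalized} if it has no constants, its internal gates are binary, the children of each $\lor$-gate have the same variables, and its root mentions all variables. Constant propagation and smoothing normalize a satisfiable circuit of size $s$ in polynomial time, with resulting size $O(sn)$. We always take $s\geq n$, so this changes $\log s$ by a constant factor only. In the proofs of the upper bounds we therefore fix a normalized \DNNF{} $\phi$ for $\Gamma$ with at most $s$ gates.

A \textbf{proof tree} is obtained from the root by keeping both children of each $\land$-gate and one child of each $\lor$-gate. It is a tree with one leaf per variable, and we identify it with its set of gates. Its leaves form a model, and every model $\ba$ arises in this way. We fix one proof tree $T(\ba)$ for each model $\ba$. For a gate $g$, let
\[
K(g)=\{C\in\Gamma \mid g\models C\}.
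\]

\begin{lemma}\label{lem:route}
We have $K(\mathrm{root})=\Gamma$, and the sets $K(g)$ can be computed in polynomial time. Let $g$ be a gate of a proof tree $T$ and let $C\in K(g)$. Then $T$ has a downward path from $g$ to a leaf labeled by a literal of $C$, such that $C\in K(h)$ for every gate $h$ of the path.
\end{lemma}

\begin{proof}
A leaf implies exactly the clauses that contain its literal. An $\lor$-gate implies $C$ iff both children do. An $\land$-gate implies $C$ iff one child does: otherwise both children have a model that satisfies no literal of $C$, and these two models can be combined by decomposability. These rules compute the sets, and give the path by induction.
\end{proof}

We call such a path a \textbf{route} of $C$ from $g$.

\paragraph{Two inequalities.} The first is a case of Finner's inequality. The second is the easy direction of the Donsker--Varadhan formula.

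\begin{lemma}[\cite{Fin92}]\label{lem:finner}
Let $W_1,\dots,W_k$ be non-negative functions of finitely many independent random variables, each of which is an argument of at most $D$ of the functions. Then $\E\prod_j W_j\leq\prod_j(\E\, W_j^D)^{1/D}$.
\end{lemma}

\begin{lemma}\label{lem:dv}
Let $A,B$ be finite random variables with mutual information $I(A;B)$. If $\E\, e^{\theta(\alpha,B)}\leq1$ for every fixed $\alpha$, then $\E\,\theta(A,B)\leq I(A;B)$.
\end{lemma}

\begin{proof}
By Jensen's inequality,
\[
\E\,\theta(A,B)-I(A;B)=\E\ln\frac{e^{\theta(A,B)}P(A)P(B)}{P(A,B)}
\leq\ln\sum_{\alpha,\beta}P(\alpha)P(\beta)e^{\theta(\alpha,\beta)}\leq0.\qedhere
\]
\end{proof}

\section{Solving hard queries on a decision}\label{sec:local}
Let $\bx$ be a model of $\Gamma$, and let $\mathcal H_{\bx}$ be the hypergraph whose edges are the inclusion-minimal sets among $\var(C\cap\bx)$, $C\in\Gamma$. A sub-term of $\bx$ is an implicant iff its variables meet every edge. Hence $\mathcal H_{\bx}$ is a monotone \CNF{} for $\Gamma^{\bx}$.

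\begin{example}
Let $\Gamma$ state that $X_u=X_v$ for each edge $uv$ of a cubic expander. It is $6$-sparse, has tree-width $\Omega(n)$ and has a \DNNF{} of size $O(n)$. For both of its models, $\mathcal H_{\bx}$ consists of singletons.
\end{example}

A small circuit thus does not bound the tree-width of $\Gamma$. It does bound the tree-width of every $\mathcal H_{\bx}$.

\begin{theorem}\label{th:local}
If a $d$-sparse \CNF{} has a \DNNF{} of size at most $s$, where $s\geq n$, then for each of its models $\bx$ the primal tree-width of $\mathcal H_{\bx}$ is $O(d^{10}\log s)$.
\end{theorem}

\begin{proof}
Let $\mathcal H$ be the set of edges of $\mathcal H_{\bx}$ of size at least $2$. For $e\in\mathcal H$, fix a clause $C_e$ with $\var(C_e\cap\bx)=e$. Removing a rigid variable from $\bx$ does not leave an implicant, so each rigid variable forms a singleton edge. By minimality, the edges of $\mathcal H$ contain no rigid variable. Call $e,e'\in\mathcal H$ \emph{close} if some clause of $\Gamma$ has a variable in $e$ and a variable in $e'$. Each edge is close to at most $d^4$ edges, itself included.

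We draw a random model near $\bx$. Independently for each $e\in\mathcal H$, draw a uniform priority in $[0,1]$ and a uniform pivot $v_e\in e$. The edge $e$ is \emph{active} if it has the highest priority among the edges close to it. Let $\ba$ be obtained from $\bx$ by flipping $e\setminus\{v_e\}$ for every active $e$. A clause $C$ meets at most one active edge. If $\ba$ falsified $C$, then the non-empty set $\var(C\cap\bx)$ would lie in some $e\setminus\{v_e\}$, against the minimality of $e$. Thus $\ba$ is a model.

Say that $e$ \emph{crosses} a gate $g$ if it has variables both inside and outside $\var(g)$. In that case let $S_{g,e}$ be $\var(g)$ if $C_e\in K(g)$, and the complement of $\var(g)$ otherwise. If $g\in T(\ba)$, then $\ba$ satisfies $C_e$ on a variable of $S_{g,e}$. In the first case, follow a route of $C_e$ from $g$. In the second, follow a route from the root, which cannot pass through $g$.

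Let $B_e$ be the event that $e$ is active and $v_e\notin S_{g,e}$. It has probability at least $d^{-5}$. When it holds, the only true literal of $C_e$ is the one on $v_e$, so $g\notin T(\ba)$. The random choices made for one edge affect at most $d^4$ of the events $B_e$. If $k$ edges cross $g$, Lemma \ref{lem:finner} gives
\[
\Pr[g\in T(\ba)]\leq(1-d^{-5})^{k/d^4}\leq e^{-k/d^9}.
\]
By a union bound, there is a proof tree $T$ in which every gate is crossed by at most $d^9\ln s$ edges.

Put in the bag of $g\in T$ the variables of the edges that cross $g$ or one of its children in $T$. Add to the bag of each leaf its own variable. An edge $e$ then contributes exactly to the bags of the smallest subtree containing the leaves of its variables. This is a tree-decomposition of $\mathcal H_{\bx}$ of width at most $3d^{10}\ln s$.
\end{proof}

\begin{corollary}\label{cor:local}
Under the assumptions of Theorem \ref{th:local}, and given only $\Gamma$ and $\bx$, one can compute in time $s^{O(d^{12})}$ a \decDNNF{} for $\Gamma^{\bx}$ and a \decDNNF{} whose models are the sufficient reasons of $\bx$.
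\end{corollary}

\begin{proof}
For the first circuit, compute $\mathcal H_{\bx}$ and compile it along a tree-decomposition. For the second, add for each variable $X$ the following constraint: if $X$ is selected, then it is the only selected variable of some edge. This constraint involves the closed neighborhood of $X$ in the primal graph of $\mathcal H_{\bx}$, which has at most $d^2$ variables. It can be written with at most $2^{d^2}$ clauses. Replacing each bag by its closed neighborhood gives a tree-decomposition of the enlarged formula of width $O(d^{12}\log s)$.
\end{proof}

For fixed $d$, algebraic model counting \cite{KVD17} on the first circuit finds shortest, minimum-weight and stratified-optimal explanations in time polynomial in $s$. It also counts explanations of each size, from which \cite{LCL26} derive the abductive Shapley values. The second circuit allows one to count the sufficient reasons, sample them uniformly, and enumerate them with delay polynomial in $s$.

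\section{Compiling $\Gamma^\pm$}\label{sec:global}
The decompositions of Section \ref{sec:local} depend on $\bx$, and there may be exponentially many models. We now build one circuit for all implicants.

\begin{theorem}\label{th:global}
Given $d$, a $d$-sparse \CNF{} $\Gamma$, and a \DNNF{} for $\Gamma$ of size at most $s$, where $s\geq n$, one can compute a \DNNF{} for $\Gamma^\pm$ in time $s^{O(d^7\log n)}$. In particular, its size obeys the same bound.
\end{theorem}

Fix an implicant $\bt$. Call a variable \emph{free} if $\bt$ omits it, and call an instance extending $\bt$ a \emph{completion}. In the proof tree of a completion, a route of $C$ may end at a free variable, and then it does not show that $\bt$ satisfies $C$. We will send such clauses to other leaves, in such a way that each gate sees few changes.

\begin{definition}
Let $T$ be the proof tree of a completion of $\bt$. A \textbf{support} of a clause $C$ is a set $\rho\subseteq T$ such that the root is in $\rho$, each internal gate of $\rho$ has a child in $\rho$ along an edge of $T$, and each leaf of $\rho$ is labeled by a literal of $C\cap\bt$. The support \textbf{deviates} at $g\in T$ if exactly one of $g\in\rho$ and $C\in K(g)$ holds.
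\end{definition}

\begin{lemma}\label{lem:main}
There is $\kappa=O(d^6\log s)$, depending only on $d$ and $s$, with the following property. Every implicant $\bt$ has a completion $\ba$ and supports $(\rho_C)_{C\in\Gamma}$ in $T(\ba)$ such that at most $\kappa$ supports deviate at each gate.
\end{lemma}

We first show that the lemma implies the theorem.

\begin{proof}[Proof of Theorem \ref{th:global}]
Create a gate $[g,R]$ for each gate $g$ of $\phi$ and each $R\subseteq\Gamma$ that differs from $K(g)$ in at most $\kappa$ clauses. The disjunctions below range over the gates so created, and an empty disjunction is $\bot$.
\begin{itemize}
\item If $g$ is a leaf on the variable $X$, then $[g,R]$ accepts the encodings of those terms among $\{x\}$, $\{\overline x\}$ and $\emptyset$ that meet every clause of $R$.
\item If $g$ is an $\lor$-gate, then $[g,R]$ is the disjunction of the $[h,R']$ with $h$ a child of $g$ and $R\subseteq R'$.
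\item If $g=g_l\land g_r$, then $[g,R]$ is the disjunction of the $[g_l,R_l]\land[g_r,R_r]$ with $R\subseteq R_l\cup R_r$.
\end{itemize}
The output is $[\mathrm{root},\Gamma]$. The circuit is decomposable because $[g,R]$ only uses the rails of $\var(g)$. By induction, each model of $[g,R]$ encodes a term on $\var(g)$ that meets every clause of $R$. Hence the output accepts only implicants.

Conversely, take an implicant $\bt$ and apply Lemma \ref{lem:main}. For $g\in T(\ba)$, set $R(g)=\{C\mid g\in\rho_C\}$. The gate $[g,R(g)]$ exists. By induction and the definition of supports, it accepts the restriction of $\bt$ to $\var(g)$. Since $R(\mathrm{root})=\Gamma$, the output accepts $\bt$.

The circuit has size $O(s(|\Gamma|+1)^{3\kappa})$ and is built in time polynomial in this bound. As $\log(|\Gamma|+1)=O(d\log n)$, this is $s^{O(d^7\log n)}$.
\end{proof}

The next three paragraphs prove Lemma \ref{lem:main} for the fixed implicant $\bt$.

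\paragraph{A random completion.} Let $D=d^2$. Two clauses are \emph{neighbors} if they are equal or share a free variable. Free variables are not rigid, so a clause has at most $D$ neighbors. Give the clauses independent uniform priorities in $[0,1]$. Set each free variable so as to falsify its literal in the clause of highest priority in which it occurs, and to $0$ if there is no such clause. This defines a completion $\ba$. Let $Z$ be the set of clauses that have a neighbor of higher priority. Then:
\begin{equation}\label{eq:Z}
\text{if $\ba$ satisfies $C$ on a free variable, then $C\in Z$.}
\end{equation}
For sets of clauses $P$ and $Q$, define
\[
\psi(P,Q)=\frac{|P\cap Q|}{4D}-|P\setminus Q|.
\]
This quantity is non-decreasing in $Q$.

\begin{lemma}\label{lem:moment}
For every fixed $P\subseteq\Gamma$, we have $\E\, e^{\psi(P,Z)/D}\leq1$.
\end{lemma}

\begin{proof}
The exponential is the product over $C\in P$ of variables $W_C$, where $W_C^D$ equals $e^{1/(4D)}$ if $C\in Z$ and $e^{-1}$ otherwise. Since $\Pr[C\notin Z]\geq1/D$,
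\[
\E\, W_C^D\leq\Big(1-\frac1D\Big)\Big(1+\frac1{2D}\Big)+\frac1{2D}\leq1.
\]
Each priority affects at most $D$ of the $W_C$, so Lemma \ref{lem:finner} applies.
\end{proof}

\paragraph{Obstructions.} A clause may contain several literals of $\bt$, and different gates may stand in the way of different literals. A union bound over single gates, as in Section \ref{sec:local}, does not capture this. We need to consider sets of gates.

\begin{definition}
A set $U$ of gates of $\phi$ \textbf{obstructs} a clause $C$ if there is $u\in U\cup\{\mathrm{root}\}$ with $C\in K(u)$ that has the following property. For every $X\in\var(C\cap\bt)\cap\var(u)$, some $v\in U$ satisfies
\[
X\in\var(v),\qquad C\notin K(v),\qquad \var(v)\cap\var(C)\subsetneq\var(u)\cap\var(C).
\]
\end{definition}

This notion is monotone in $U$ and does not depend on the completion. The empty set obstructs nothing, since $C\cap\bt\neq\emptyset$.

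\begin{lemma}\label{lem:obstruct}
Let $U\subseteq T(\ba)$. If $U$ obstructs $C$, then $C\in Z$. If it does not, then $C$ has a support that deviates at no gate of $U$.
\end{lemma}

\begin{proof}
Suppose that $u$ witnesses an obstruction, and follow a route of $C$ from $u$ to a leaf on a variable $X$. If $X$ is not free, then $X\in\var(C\cap\bt)$ and the definition provides a gate $v$. Both $u$ and $v$ lie between the root and this leaf, and the strict inclusion places $v$ below $u$. So $v$ is on the route, which contradicts $C\notin K(v)$. Hence $X$ is free, and $C\in Z$ by \eqref{eq:Z}.

Now suppose that there is no obstruction. For each $u\in U\cup\{\mathrm{root}\}$ with $C\in K(u)$, choose $X\in\var(C\cap\bt)\cap\var(u)$ for which no gate $v$ as in the definition exists. Let $\pi_u$ be the path from $u$ to the leaf on $X$. We claim that $C\in K(v)$ for every $v\in U\cap\pi_u$. Otherwise, the choice of $X$ forces $\var(v)\cap\var(C)=\var(u)\cap\var(C)$. A route of $C$ from $u$ then passes through $v$, so $C\in K(v)$, a contradiction. The union of the paths $\pi_u$ is a support, and it contains a gate $v\in U$ exactly when $C\in K(v)$.
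\end{proof}

Let $\nu$ be a probability distribution on the gates of $T=T(\ba)$. Define
\[
\delta_C=\min\{\nu(W)\mid W\subseteq T,\ T\setminus W\text{ does not obstruct }C\}.
\]
Let $p_C(r)$ be the probability that $r$ independent samples from $\nu$ obstruct $C$.

\begin{lemma}\label{lem:sample}
For every $r\geq1$, we have $\;1-4d\,e^{-r\delta_C/(4d)}\leq p_C(r)\leq r\delta_C$.
\end{lemma}

\begin{proof}
An obstructing sample must meet a set $W$ that attains the minimum, which gives the upper bound. For the lower bound we may assume $\delta_C>0$. The \emph{type} of a gate $g$ consists of the set $\var(g)\cap\var(C)$ and the truth value of $C\in K(g)$. Whether $U$ obstructs $C$ depends only on the types present in $U$. For $g\in T$, the sets $\var(g)\cap\var(C)$ form a laminar family on at most $d$ elements. There are thus at most $2d$ such sets and at most $4d$ types in $T$.

Delete the gates whose type has $\nu$-mass less than $\delta_C/(4d)$. The deleted mass is less than $\delta_C$, so the remaining gates obstruct $C$. So does any sample that meets all the remaining types. Each of these types is missed with probability at most $e^{-r\delta_C/(4d)}$.
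\end{proof}

\paragraph{An entropy bound.} By Lemma \ref{lem:sample}, a clause becomes obstructed after about $1/\delta_C$ samples. Two samples from the same proof tree tend to obstruct the same clauses. Lemma \ref{lem:moment} says that independent samples would not, so the two samples must share information. The next proof adds up this information over all sample sizes.

\begin{lemma}\label{lem:entropy}
Fix a distribution $\nu_{\ba}$ on $T(\ba)$ for each completion $\ba$, and define $\delta_C$ with respect to it. For the random completion above,
\[
\E\sum_{C\in\Gamma}\delta_C=O(d^6\log s).
\]
\end{lemma}

\begin{proof}
Choose an integer $M\geq2$ with $M=O(\log d)$ such that
\[
4^M\geq4096\,DL,\qquad\text{where }L=4d\ln(8dM).
\]
Draw the priorities, and then draw gates $g_1,g_2,\dots$ independently from $\nu_{\ba}$. Let $H_j$ be the entropy of $(g_1,\dots,g_j)$, with no conditioning on the priorities. For $r\in\{1,2,4,\dots\}$, let $A_r$ be the first $Mr$ gates and $B_r$ the next $Mr$ gates. All sums over $r$ below range over these powers of two. Since $A_r$ and $B_r$ have the same law, $I(A_r;B_r)=2H_{Mr}-H_{2Mr}$. Therefore
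\begin{equation}\label{eq:telescope}
\sum_r\frac{I(A_r;B_r)}{r}=2\sum_r\Big(\frac{H_{Mr}}{r}-\frac{H_{2Mr}}{2r}\Big)\leq2H_M\leq2M\ln s.
\end{equation}

Cut each of $A_r$ and $B_r$ into $M$ batches of $r$ gates. Let $P_r$ be the set of clauses obstructed by \emph{every} batch of $A_r$. Let $Q_r$ be the set of clauses obstructed by \emph{some} batch of $B_r$. Then $P_r$ is a function of $A_r$ and $Q_r$ is a function of $B_r$. Lemma \ref{lem:obstruct} gives $Q_r\subseteq Z$. By monotonicity of $\psi$ and Lemma \ref{lem:moment}, we have $\E\, e^{\psi(P,Q_r)/D}\leq1$ for every fixed $P$. Lemma \ref{lem:dv} then yields
\begin{equation}\label{eq:info}
\E\,\psi(P_r,Q_r)\leq D\cdot I(A_r;B_r).
\end{equation}

Now condition on the priorities, so that the batches are independent. Fix a clause $C$, and write $p=p_C(r)$ and $\delta=\delta_C$. The clause lies in $P_r$ with probability $p^M$, and in $P_r\setminus Q_r$ with probability $p^M(1-p)^M$. Its expected contribution to $\psi(P_r,Q_r)$ is thus at least
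\begin{equation}\label{eq:contribution}
\frac{p^M}{4D}-2\big(p(1-p)\big)^M.
\end{equation}
We sum \eqref{eq:contribution} over $r$ with weights $1/r$. If $\delta=0$, then $p=0$ for all $r$ and the sum is $0$. Assume that $\delta>0$.

For the positive terms, keep only the power of two $r$ with $L/\delta\leq r<2L/\delta$. Lemma \ref{lem:sample} gives $p\geq1-1/(2M)$, hence $p^M\geq1/2$. This term contributes at least $\delta/(16DL)$.

For the negative terms, use $p(1-p)\leq1/4$ and $p\leq\min(1,r\delta)$. Their total absolute value is at most
\[
2\cdot4^{2-M}\Big(\sum_{r\leq1/\delta}r\delta^2+\sum_{r>1/\delta}\frac1r\Big)
\leq128\cdot4^{-M}\delta\leq\frac{\delta}{32DL}.
\]
The weighted sum for $C$ is therefore at least $\delta_C/(32DL)$.

Sum over the clauses and average over the priorities. All series converge absolutely, because $|\psi|\leq|\Gamma|$. With \eqref{eq:info} and \eqref{eq:telescope}, we obtain
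\[
\E\sum_C\delta_C\leq64\,D^2LM\ln s=O(d^5\log^2d\cdot\log s).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:main}]
For each completion $\ba$, consider the following finite zero-sum game. One player chooses supports $(\rho_C)_{C\in\Gamma}$ in $T(\ba)$, and the other chooses a gate of $T(\ba)$. The first player pays the number of supports that deviate at this gate. Let $\nu_{\ba}$ be an optimal mixed strategy of the second player.

By Lemma \ref{lem:obstruct}, each clause $C$ has a support that deviates on a set of $\nu_{\ba}$-mass at most $\delta_C$. The value of the game is thus at most $\sum_C\delta_C$. By Lemma \ref{lem:entropy}, some completion $\ba$ has a game of value at most $\kappa_0=O(d^6\log s)$.

By the minimax theorem, there is a distribution on families of supports in $T(\ba)$ under which the number $N_g$ of deviations at each gate $g$ has expectation at most $\kappa_0$. Draw each $\rho_C$ independently from its marginal. This preserves the expectations and makes $N_g$ a sum of independent indicators, so $\E\,2^{N_g}\leq e^{\kappa_0}$. For $\kappa=\lceil2\kappa_0+\log_2s\rceil+1$, Markov's inequality gives $\Pr[N_g>\kappa]<1/s$. A union bound over the gates finishes the proof.
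\end{proof}

\paragraph{Reasoning on implicants.} A minimum-weight model of a \DNNF{} can be found in polynomial time without determinism \cite{Dar01,KVD17}. Its number of models has a fully polynomial randomized approximation scheme \cite{MC24}. Theorem \ref{th:global} therefore has the following consequence.

\begin{corollary}\label{cor:global}
Given the input of Theorem \ref{th:global}, a shortest or minimum-weight implicant can be found with $s^{O(d^7\log n)}$ arithmetic operations. The number of implicants can be estimated within a factor $1\pm\varepsilon$, with probability at least $3/4$, in time $s^{O(d^7\log n)}\varepsilon^{-O(1)}$.
\end{corollary}

\section{Lower bounds}\label{sec:lower}

\paragraph{The logarithm in the exponent.} We build a sparse formula in which a total assignment switches on few constraints, whereas an implicant can switch on all of them.

A \textbf{network} consists of a graph $G=(V,E)$ of maximum degree at most $3$, an integer $q\geq2$, and a non-empty relation $R_v\subseteq[q]^{E(v)}$ for each vertex $v$. Here $E(v)$ is the set of edges at $v$. A \textbf{solution} is a labeling of the edges by $[q]$ whose restriction to each $E(v)$ lies in $R_v$.

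A \emph{selector} for $k$ options has variables $Y_0,\dots,Y_k$ and $O_1,\dots,O_k$, with constraints
\[
\neg Y_0,\qquad Y_k,\qquad Y_{i-1}\to Y_i,\qquad O_i\leftrightarrow(Y_i\land\neg Y_{i-1})\qquad(i\in[k]).
\]
It has $k$ models, and in the $i$-th one $O_i$ is the only true option variable. The formula $\Gamma$ of a network has three kinds of constraints.
\begin{itemize}
\item The \emph{block} of a vertex $v$ is a selector with options $O_{v,\alpha}$ for $\alpha\in R_v$. It also has two \emph{switch} variables for each $\alpha$. Distinct patterns in $\{0,1\}^2$ are assigned to the edges of $E(v)$.
\item The block of an edge $e$ is a selector with options $O_{e,j}$ for $j\in[q]$. For each endpoint $v$ of $e$ and each $\alpha\in R_v$, it also has a copy $O_{e,v,\alpha}$ of $O_{e,\alpha_e}$. Each option is tied to its copies by a chain of equivalences.
\item For each $v$, $\alpha\in R_v$ and $e\in E(v)$ there is a \emph{link} clause: if $O_{v,\alpha}$ is true and its two switches show the pattern of $e$, then $O_{e,v,\alpha}$ is true.
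\end{itemize}
Every clause has at most $4$ literals and every variable occurs in at most $6$ clauses.

\begin{lemma}\label{lem:network}
The formula $\Gamma$ has an \FBDD{} that can be built in time $2^{|V|+|E|}(q|V|)^{O(1)}$. The implicants that omit all switches assign every variable $O_{v,\alpha}$, and the assignments so obtained are exactly those describing solutions of the network.
\end{lemma}

\begin{proof}
A block can be read and checked with polynomially many states. Read the $Y_i$, remember the selected option, and check the other variables against it. For a vertex, also remember the switches of the selected option. The link clauses of the vertex then reduce to at most one \emph{request}, of the form ``edge $e$ has value $j$''.

The diagram reads whole blocks and keeps two invariants between its steps. An edge is read only after both of its endpoints. All requests of the vertices read so far have been checked, except possibly one pending request on an unread edge. A step is as follows.
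\begin{itemize}
\item If no request is pending, read the first unread vertex. Its request, if any, becomes pending.
\item If a request on $e$ is pending, read the other endpoint $w$ of $e$ unless it has been read before. Then read $e$ and check the requests on $e$. If $w$ has just been read and makes a request on another edge, that edge is unread, and the request becomes pending.
\end{itemize}
When all vertices are read and nothing is pending, read the remaining edges. No variable is read twice. A state stores the set of blocks read, at most two requests, and the progress within the current step. This gives the stated bound.

A term without switches is an implicant of $\Gamma$ iff it is an implicant of the formula $\Gamma'$ obtained by deleting the switch literals. The link clauses of $\Gamma'$ say that each selected tuple agrees with all its edges. The models of $\Gamma'$ thus correspond to the solutions. Each $O_{v,\alpha}$ is defined by other variables, so every implicant assigns it.
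\end{proof}

\begin{theorem}\label{th:lower}
For all large enough $q$ and every even $r$ with $\log_2q\leq r\leq q$, there is a $6$-sparse \CNF{} $\Gamma$ on $n=\Theta(rq^3)$ variables with the following properties. It has an \FBDD{} of size at most $s$, where $n\leq s=2^{O(r)}$, and every \DNNF{} for $\Gamma^\pm$ has size $q^{\Omega(r)}=s^{\Omega(\log n)}$.
\end{theorem}

\begin{proof}
Take a cubic expander $G$ on $r$ vertices. For an absolute $\varepsilon>0$, at least $\varepsilon r$ edges leave every set of between $r/3$ and $2r/3$ vertices. Let $R_v=[q]^{E(v)}$, so that all $q^{|E|}$ labelings are solutions. Lemma \ref{lem:network} gives the \FBDD.

In a \DNNF{} for $\Gamma^\pm$, set both rails of every switch to $0$ and forget all other variables except the rails $O_{v,\alpha}^+$. Normalize the result, at the cost of a factor $O(n)$. By Lemma \ref{lem:network}, the models of this circuit correspond to the solutions, and each has exactly one true variable per vertex.

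A proof tree has $r$ positive leaves. Descending from the root to the child with more positive leaves, we reach a gate $g$ with between $r/3$ and $2r/3$ of them below it. Consider all solutions that have a proof tree through $g$. The part of one on $\var(g)$ and the part of another outside $\var(g)$ always combine into a model. Hence the set $V_g$ of vertices whose true variable lies in $\var(g)$ is the same for all these solutions. For the same reason, they all give the same value to each edge leaving $V_g$.

So $g$ serves at most $q^{|E|-\varepsilon r}$ solutions, and the normalized circuit has at least $q^{\varepsilon r}$ gates. The bound follows because $n=O(q^4)$, $\log s=O(r)$ and $r$ is large.
\end{proof}

The same formulas show that the polynomial time of Corollary \ref{cor:local} is unlikely to extend from the explanations of one decision to all implicants, whatever the algorithm.

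\begin{corollary}
Unless $\mathbf{FPT}=\mathbf{W[1]}$, no polynomial-time algorithm finds a minimum-weight implicant of a $6$-sparse \CNF{} given together with an equivalent \FBDD.
\end{corollary}

\begin{proof}
We reduce from the $\mathbf{W[1]}$-hard problem of finding a $k$-clique \cite{DF95} in a graph on $[q]$ with at least one edge. For each $i\in[k]$, create a path with vertices $(i,j)$ for $j\neq i$. Each of these vertices requires its incident edges to have equal values. For each pair $\{i,j\}$, add a vertex joined to $(i,j)$ and $(j,i)$, which requires its two values to be adjacent in the input graph. This network has a solution iff there is a $k$-clique.

Give weight $n+1$ to the switches and weight $1$ to the other variables. By Lemma \ref{lem:network}, there is a solution iff some implicant has weight at most $n$. The \FBDD{} is built in time $2^{O(k^2)}q^{O(1)}$, so a polynomial-time algorithm would place the clique problem in $\mathbf{FPT}$.
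\end{proof}

\paragraph{The role of sparsity.} A single frequent variable is enough to defeat both upper bounds.

\begin{theorem}\label{th:dense}
Consider $3$-\CNF{} formulas in which all variables but one occur at most three times, given with an \FBDD{} of size $O(n)$. Finding a minimum-weight abductive explanation of a model is $\mathbf{NP}$-hard for this class. Moreover, the class contains arbitrarily large formulas $\Gamma$ with a model $\bx$ such that both $\Gamma^{\bx}$ and $\Gamma^\pm$ need a \DNNF{} of size $2^{\Omega(n)}$.
\end{theorem}

\begin{proof}
Let $G$ have maximum degree $3$. Using a proper $4$-edge-coloring, split its edges into sets $E_1$ and $E_2$, each of maximum degree at most $2$. Define
\[
\Gamma=\bigwedge_{uv\in E_1}(Y\lor X_u\lor X_v)\ \land\bigwedge_{uv\in E_2}(\neg Y\lor X_u\lor X_v).
\]
After testing $Y$, the remaining constraints lie along disjoint paths and cycles, and have an \OBDD{} of constant width. This gives the \FBDD.

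Let $\bx$ set all variables to $1$. Its explanations that omit $Y$ are the vertex covers of $G$. Giving $Y$ weight $n$ and the other variables weight $1$ therefore encodes minimum vertex cover, which is $\mathbf{NP}$-hard in maximum degree $3$ \cite{GJS76}.

The function $\bigwedge_{uv\in E_1\cup E_2}(X_u\lor X_v)$ is obtained by conditioning and renaming from both $\Gamma^{\bx}$ and $\Gamma^\pm$. On a cubic expander, it needs a \DNNF{} of size $2^{\Omega(n)}$ \cite{BCMS14,ACMS20}.
\end{proof}

These formulas have $d=O(n)$ and $s=O(n)$. A size bound $s^{d^{o(1)}\log n}$ would be $2^{n^{o(1)}}$ for them, so the exponents in Corollary \ref{cor:local} and Theorem \ref{th:global} must grow polynomially with $d$.

\section{Conclusion}\label{sec:conclusion}
For a \CNF{} classifier of fixed sparsity, the size $s\geq n$ of any \DNNF{} representation controls the cost of explaining its positive decisions. Each decision can be handled in time polynomial in $s$, including exact counting and queries on sufficient reasons. Compiling the whole dual-rail encoding into \DNNF{} costs $s^{\Theta(\log n)}$ in the worst case. This extends the guarantee of \cite{LCL26} to sparse formulas of arbitrary tree-width. It also shows that compiling once can be superpolynomially more expensive than compiling for any one decision.

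Two questions remain. The circuit of Theorem \ref{th:global} is not deterministic, and we do not know whether a \dDNNF{} or \decDNNF{} for a sparse $\Gamma$ yields a circuit of the same kind and of quasi-polynomial size for $\Gamma^\pm$. Such a construction would allow exact counting of all implicants. Our exponents in $d$ are also large and not optimized, and finding the right dependence on $d$ would show how far these bounds bear on practical compilers.

\end{document}
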